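# Consistent and Monotonic Counterfactual Interleaving Designs for Any Number of Rankers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A producer-side experiment assigns the items of a recommender system to different rankers and merges the resulting rankings into one list. Wang and Ba (2023) required this merge to be consistent and monotonic. For two rankers, they met both requirements while keeping the squared displacement of the items at its minimum. We treat any number of rankers and any traffic split, assuming as they do that items are assigned independently. Let $\theta$ be the probability that three items fall into three different groups. For any rankings of $n$ items, we construct an exactly consistent and monotonic design whose expected total squared displacement exceeds the minimum by at most an absolute constant times $\theta n$. For every traffic split and every $n\ge4$, we give rankings on which consistency alone forces an excess of this order. The two-ranker theorem is the case $\theta=0$, and with three or more rankers no tie-breaking rule is consistent for all rankings. We also give a polynomial-time consistent and monotonic design with excess at most $26n$. With three or more rankers, our designs may move items even when no conflict occurs.

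## 1 Introduction

A change to the ranking model of an online platform affects the consumers who read its lists and the producers whose items appear in them. To measure the second effect, a platform splits the producer items into groups and gives each group its own ranker. Ideally, every item is shown at the spot it would hold if its own ranker were used for all items. Two items can claim the same spot, however, and the design must decide where to put them. A careless decision gives one group more attention than another, and this difference is then mistaken for a difference between the rankers.

Wang and Ba (2023) proposed two principles to prevent this. *Consistency* asks that the final position of an item depend, in distribution, on the spot it claims and not on its group. *Monotonicity* asks that a better claim lead to a stochastically better position. Their main theorem meets both principles for two rankers by sorting the claims and breaking ties with suitable probabilities. The principles make sense for any number of rankers, but the theorem does not cover an experiment with one control and two treatments.

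We show that both principles can be met for any number of rankers, and we determine the worst-case cost up to absolute constants. Suppose items are assigned independently with probabilities $p=(p_0,\dots,p_{K-1})$, and put
$$\theta(p)=6\sum_{k<l<m}p_kp_lp_m .$$
For $n\ge4$ items and worst-case rankings, the least expected squared displacement that a consistent and monotonic design must add to that of sorting has order $\theta(p)\,n$. The constants do not depend on $n$, $K$ or $p$.

Section 2 reviews existing designs and Section 3 fixes notation. Section 4 gives the lower bound, and Section 5 gives the designs that match it. Section 6 contains examples and Section 7 concludes. The longer proofs are in the appendices.

## 2 Existing Methods for Merging Counterfactual Rankings

### 2.1 Random Tie-Breaking

Ha-Thuc et al. (2020) introduced counterfactual rankings for seller-side tests and used small groups to keep conflicts rare. The UniCoRn design of Nandy et al. (2021) allows groups of any size and several treatments. Its most accurate version sorts the claims and breaks ties at random, which they showed minimizes squared displacement. It need not be consistent, even for two groups of equal size (Wang and Ba, 2023, Section 6.2).

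### 2.2 Consistent Tie-Breaking for Two Rankers

Wang and Ba (2023, Section 5) also sort the claims, but they resolve a tie according to where each item stands in the other ranking. Their design is consistent and monotonic, and it is the closest earlier result. They also state two rules: identical rankers should be left unchanged (the AA-test rule), and claims should be honored exactly when none conflict (the non-conflict rule).

Later work addresses other questions. Zhu et al. (2024) study feedback loops in counterfactual interleaving, in a model that ignores position conflicts. Habibi et al. (2025) use the ranking to vary exposure to an item-level treatment. We know of no earlier guarantee of consistency and monotonicity, with displacement near the minimum, for more than two rankers.

### 2.3 Tools From Other Areas

Equalizing the conditional outcomes of independent contenders is the aim of fair contention resolution (Feige and Vondrák, 2010), which selects a single winner. It is also a question about implementable interim allocations in the sense of Border (1991). Here the whole position distribution must be equalized, at all spots at once.

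We use the theorem of Birkhoff (1946) that a doubly stochastic matrix is a mixture of permutation matrices. Such a mixture can be found in polynomial time, and Singh and Joachims (2018) used it to sample rankings. Our smoothing matrix comes from a birth–death chain, whose stochastic monotonicity is classical (Keilson and Kester, 1977). We prove the properties of it that we need.

## 3 Notations and Concepts

### 3.1 Claims and Convolution Kernels

There are $n$ items and $K\ge2$ rankers. Ranker $R_k$ is a bijection from the items to the spots $\{1,\dots,n\}$, with inverse $J_k$. Throughout, each item is assigned independently to group $k$ with probability $p_k>0$. We label the groups so that $p_0\ge p_1\ge\cdots$.

An item $d$ in group $k$ *claims* the spot $T_d=R_k(d)$. The claims are independent, and the matrix $Q(d,j)=\mathbb P(T_d=j)$ is doubly stochastic. Write
$$\mathcal C_j=\{d:T_d=j\},\qquad N_j=\#\{d:T_d\le j\},\qquad I_j=\{N_{j-1}+1,\dots,N_j\}.$$
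We call $I_j$ the *block* of spot $j$.

A *design* produces a merged ranking $R$ from the assignments and from independent auxiliary randomness. It is *order-preserving* if $T_d<T_e$ implies $R(d)<R(e)$. Equivalently, each item is placed in the block of its claim. Following Wang and Ba, define the convolution kernels
$$\pi_j^k(s)=\mathbb P\big(R(J_k(j))=s\mid J_k(j)\text{ is in group }k\big).$$

The design is **consistent** if $\pi_j^k$ does not depend on $k$. It is **monotonic** if $j\mapsto\sum_s\pi^k_j(s)h(s)$ is non-increasing for every $k$ and every non-increasing attention function $h$. For a consistent design, we call $\Pi(j,s)=\pi_j^k(s)$ its *kernel*.

### 3.2 Inaccuracy and Disputed Cuts

We use the inaccuracy measure of Nandy et al., summed over items: $\mathbb E\sum_d(R(d)-T_d)^2$. The **excess** of a design is its inaccuracy minus the minimum inaccuracy over all designs.

**Lemma 1.** *The minimum inaccuracy equals $\sum_j\operatorname{Var}N_j$ and is attained exactly by the order-preserving designs. The excess of any design is at least the expected number of items placed outside their blocks.*

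The optimality of sorting is due to Nandy et al., and the variance formula is a discrete form of the classical identity for the Cramér–von Mises statistic. Appendix A gives a proof that applies to any claims with a doubly stochastic matrix $Q$.

Call the cut between spots $j$ and $j+1$ *disputed* if the rankers do not all have the same set of top $j$ items. Let $D\le n-1$ be the number of disputed cuts. The undisputed cuts divide the list into *segments*, and each item always claims a spot in its own segment.

## 4 The Cost of Consistency

For two rankers, consistency has no cost in accuracy. This fails as soon as a third ranker receives any traffic.

**Theorem 1.** *For every $K\ge3$, every $p$ and every $n\ge4$, there are rankers with $D=3\lfloor n/4\rfloor$ for which every consistent design has excess at least*
$$\tfrac{2}{243}\,\theta(p)\,D>0 .$$
*In particular, no order-preserving design is consistent for these rankers.*

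The proof is in Appendix B. An item that is alone in its block has no tie to break, so sorting fixes its position. With three rankers, this can force it into one spot more often than a competing item can reach that spot at all. A general solution must therefore move some items out of their blocks.

## 5 Solution for Any Number of Rankers

Our main result shows that the cost in Theorem 1 suffices, up to a constant factor, to meet both principles.

**Theorem 2.** *There is an absolute constant $C_*$ with the following property. For every $K\ge2$, every $p$ and all rankers $R_0,\dots,R_{K-1}$, there is a consistent and monotonic design with excess at most $C_*\,\theta(p)\,D$.*

When $K=2$ the excess is zero, so the design is order-preserving and we recover the theorem of Wang and Ba. When the rankers are identical, $D=0$, so the AA-test rule holds.

We use two designs. Both transfer probability between items with the same claim until their position distributions agree exactly. The transfers can create negative entries, which a common smoothing step removes.

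Both designs act on each segment separately and leave one-spot segments unchanged. Excess adds over segments, and monotonicity between different segments is automatic. In describing and analyzing the designs, we therefore consider one segment with $n\ge2$ spots and $D=n-1$.

Let $L$ be the path Laplacian, $(LF)(s)=\sum_{|s'-s|=1}(F(s)-F(s'))$ on $\{1,\dots,n\}$. Define the doubly stochastic matrices
$$A=I-\tfrac13L,\qquad B=(I+12L)^{-1}.$$

We also need *side variables*. For each item $f$ and spot $j$, draw an independent Bernoulli *side coin* with mean $\mathbb P(T_f<j\mid T_f\ne j)$, taken to be $0$ if $T_f=j$ surely. Let $Y^j_f$ equal this coin if $T_f=j$, and $\mathbf 1\{T_f<j\}$ otherwise. Then $Y_f^j$ is independent of the event $\{T_f=j\}$. Hence, for fixed $j$,
$$\text{the variables }Y^j_f\text{ are independent of each other and of }\mathcal C_j. \tag{1}$$

### 5.1 Design I: Any Traffic Split

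**Step 1 (Perturb).** Replace each claim $T_d$ independently by $S_d\sim A(T_d,\cdot)$. For the rest of this design, form $\mathcal C_j$, $N_j$, $I_j$ and $Y^j$ from the perturbed claims.

**Step 2 (Sort).** Let the row vector $U_d$ be the uniform distribution on $I_{S_d}$. For each item $d$ that can claim $j$, put $\mu^j_d=\mathbb E[U_d\mid d\in\mathcal C_j,\,Y^j]$.

**Step 3 (Transfer).** For $d\in\mathcal C_j$, let row $d$ of a matrix $X$ be
$$X_d=U_d+\sum_{e\in\mathcal C_j\setminus\{d\}}\frac{(4-|\mathcal C_j|)_+}{\omega^j_{de}}\,(\mu^j_e-\mu^j_d),\qquad \omega^j_{de}=\mathbb E\big[(4-|\mathcal C_j|)_+\mid d,e\in\mathcal C_j\big].$$

**Step 4 (Smooth).** Sample a ranking whose item-by-spot probabilities are $XB$.

**Theorem 3.** *For all $K$, $p$ and rankers, the matrix $XB$ is doubly stochastic. Design I is consistent and monotonic, has excess at most $26D$, and uses a number of arithmetic operations polynomial in $n$ and $K$.*

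The proof is in Appendix D.

### 5.2 Design II: Most Traffic in Two Groups

Put
$$\varepsilon=1-p_0,\qquad\delta=1-p_0-p_1,\qquad\zeta=\varepsilon\delta .$$
Assume $\delta\le1/10$, so that $\delta\le\varepsilon\le(1+\delta)/2\le0.55$. This design uses the original claims.

Fix a spot $j$. Its *host* is $x=x_j=J_0(j)$, and its *guests* are the other items $d$ with $q_d:=Q(d,j)>0$. The host or a guest is *present* if it claims $j$. Define
$$\rho=\sum_{\text{guests }d}q_d\le\varepsilon,\qquad \delta_d=\rho-q_d,\qquad z_d=\prod_{\text{guests }f\ne d}(1-q_f),\qquad a=a_j=1+\sum_{f\ne x}Y_f^j .$$
We call $a$ the *anchor*.

We describe the rule for $Y_x^j=1$. For $Y^j_x=0$, use its mirror image under $s\mapsto n+1-s$ and $Y\mapsto1-Y$. A guest has type $+$ if $Y_d^j=0$ and type $-$ otherwise. Let $\rho_\pm$ be the sum of $q_d$ over all guests of type $\pm$.

Suppose $\mathcal C_j\neq\varnothing$. If the host is present, the *frame* of $j$ is $I_j$. If it is absent, it claims an earlier spot, so $N_{j-1}\ge1$, and the frame is $I_j$ together with the *extra spot* $N_{j-1}$. In both cases the frame is
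$$\{a-m_-,\dots,a+m_+\},$$
where $m_\pm$ counts the present guests of type $\pm$. Finally, set
$$b_d=\frac{\rho_++q_d}{2z_d}\quad(\text{type }+),\qquad b_d=1-\frac{\big(\rho_-(1-\rho_-)-\frac12(\rho_--q_d)\big)_+}{z_d}\quad(\text{type }-).$$

**Step 1 (Plan).** Give each present guest $d$ a planned spot $V(d)$ in the frame, as follows.

- *One guest.* It takes the later of the two spots with probability $\min(1,b_d/\rho)$ if the host is absent, and $(b_d-\rho)_+/(1-\rho)$ if the host is present. Otherwise it takes the earlier spot.
- *Two guests of the same type $\pm$.* They take $a$ and $a\pm1$ in uniformly random order.
- *Two guests of opposite types.* The type $-$ guest takes $a+1$. The other takes $a-1$ with probability $1-\rho_-$, and $a$ otherwise.
- *Three or more guests.* They take the last spots of the frame in a fixed order.

One spot of the frame remains. If the host is present, this spot is $V(x)$.

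**Step 2 (Execute).** Let $\sigma$ be the order-preserving ranking that arranges each block in the order of $V$. If a frame has an extra spot, its occupant under $\sigma$ is the *stand-in*. Spot $j$ makes a *request* if its plan gives the extra spot to a guest. Grant a request if its frame is disjoint from the frames of all other requests. For each granted request, move the guests to their planned spots and the stand-in to the remaining spot. Call the resulting ranking $\sigma'$.

**Step 3 (Transfer).** Let $\nu_{dj}$ be the law of $\sigma'(d)$ given $T_d=j$, and put $P(j,\cdot)=\sum_dQ(d,j)\nu_{dj}$. Start with the permutation matrix of $\sigma'$. Whenever $\mathcal C_j$ consists of the host and one guest $d$, add a vector $\Delta$ to row $d$ and subtract it from the host's row. This vector is defined by its partial sums:
$$\sum_{t\le s}\Delta(t)=\frac{(2/3)^{|a_j-s|}}{(1-\rho)z_d\;\mathbb E(2/3)^{|a_j-s|}}\sum_{t\le s}\big(P(j,t)-\nu_{dj}(t)\big). \tag{2}$$
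Call the resulting matrix $X$.

**Step 4 (Smooth).** Sample a ranking with probabilities $XB_\eta$, where $B_\eta=(1-\eta)I+\eta B$ and $\eta=C_1\zeta$.

**Theorem 4.** *There are absolute constants $C_1,C_2$ and $\delta_0>0$ such that, whenever $\delta\le\delta_0$, Design II is well defined, consistent and monotonic, and has excess at most $C_2\,\varepsilon\delta\,D$.*

The proof is in Appendix E. Step 3 needs the exact laws $\nu_{dj}$, and we do not claim that Design II runs in polynomial time.

### 5.3 Combining the Designs

*Proof of Theorem 2.* We have
$$\theta(p)=\sum_{k\ne l}p_kp_l(1-p_k-p_l)\ge\delta\sum_kp_k(1-p_k)\ge\varepsilon\delta\ge\delta^2 .$$
If $\delta\le\delta_0$, use Design II. Otherwise use Design I, whose excess is at most $26D\le26\delta_0^{-2}\theta(p)D$. ∎

The two principles have the same consequence for readouts as in Wang and Ba. Suppose item $d$ yields the outcome $u(d)h(R(d))$, with fixed utilities $u$ and a non-increasing $h$. The readout of group $k$ is its total outcome divided by $p_k$.

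**Corollary 1.** *Under the design of Theorem 2, suppose that $\sum_{j\le m}u(J_k(j))\ge\sum_{j\le m}u(J_l(j))$ for every $m$. Then the expected readout of group $k$ is at least that of group $l$.*

*Proof.* The expected readout of group $k$ is $\sum_ju(J_k(j))(\Pi h)(j)$. The function $\Pi h$ is non-increasing, and the two total utilities are equal. Sum by parts. ∎

## 6 Examples

### 6.1 Two Rankers

When $K=2$, we have $\zeta=0$, and Design II makes no requests, transfers or smoothing. Let $x=J_0(j)$ and $y=J_1(j)$ be distinct, so that $\rho=q_y=p_1$ and $z_y=1$. Suppose $R_1(x)<j$.

- If $R_0(y)>j$, then $b_y=p_1$, and $x$ wins a tie with probability $0$.
- If $R_0(y)<j$, then $b_y=1-p_0p_1$, and $x$ wins with probability $(b_y-p_1)/p_0=p_0$.

The mirror cases give $1$ and $p_1$. These are the four tie-breaking probabilities of Wang and Ba.

### 6.2 Three Rankers

Consider the following rankings.

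| Traffic | Spot 1 | Spot 2 | Spot 3 | Spot 4 |
|---|---|---|---|---|
| $\alpha$ | $d_2$ | $d_3$ | $d_1$ | $d_4$ |
| $\beta$ | $d_3$ | $d_4$ | $d_2$ | $d_1$ |
| $\gamma$ | $d_4$ | $d_2$ | $d_3$ | $d_1$ |

Take equal traffic and any order-preserving design. Given that $d_1$ claims spot 3, all other items claim earlier spots with probability $8/27$, and $d_1$ is then last. Given that $d_2$ claims spot 3, it can be last only if nobody claims spot 4, which has probability $6/27$. No tie-breaking rule closes this gap.

For a control with two small treatments, $p=(1-2t,t,t)$, we have $\theta=6t^2(1-2t)$. By Theorems 1 and 2, the worst-case cost per item of the two principles is quadratic in the ramp $t$.

## 7 Conclusions

Under independent assignment of items, consistency and monotonicity can be met exactly for any number of rankers. Their worst-case cost in squared displacement has order $\theta(p)$ per item, for lists of at least four items.

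Two questions remain. For $K\ge3$ our designs satisfy the AA-test rule but need not satisfy the non-conflict rule, and we do not know whether that rule is always compatible with both principles. We have also not evaluated $C_*$, nor shown that the bound of Theorem 2 can be attained in polynomial time for every traffic split.

## Appendix A. Proof of Lemma 1

Call $(d,e)$ an inversion if $T_d<T_e$ and $R(d)>R(e)$. Swapping an adjacent inverted pair removes one inversion and lowers the squared displacement by $2(T_e-T_d)\ge2$. So sorting is optimal, and any ranking exceeds the optimum by at least twice its number of inversions. An item outside its block belongs to an inversion, and each inversion contains two items. This proves the bound on the excess.

Let $T_{(1)}\le\dots\le T_{(n)}$ be the sorted claims, so that $T_{(i)}\le j$ if and only if $i\le N_j$. Sum $2(i-j)-1$ over the pairs with $T_{(i)}\le j<i$, first by $i$ and then by $j$. This gives
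$$\sum_i(i-T_{(i)})_+^2=\sum_j(N_j-j)_+^2 .$$
Adding the mirror identity yields $\sum_i(i-T_{(i)})^2=\sum_j(N_j-j)^2$. Finally, $\mathbb EN_j=j$. ∎

## Appendix B. Proof of Theorem 1

Put each group independently and uniformly into one of three classes. The product of the three class traffics has expectation $\theta/27$. So there is a partition with traffics $\alpha\le\beta\le\gamma$ and $\alpha\beta\gamma\ge\theta/27$.

Give the classes the three orders of Section 6.2 on each of $\lfloor n/4\rfloor$ consecutive sets of four items. All rankers agree on any remaining items. Then $D=3\lfloor n/4\rfloor$.

Fix one set and number its spots $1,\dots,4$. For $i=1,2$, let $y_i$ be the probability that $d_i$ is placed outside its block, given that it claims spot 3. By consistency, the conditional probability of being placed at spot 4 or later is the same number $\pi$ for both items.

Given that $d_1$ claims 3, its block is $\{4\}$ if $d_2,d_3,d_4$ all claim earlier spots. Thus
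$$\pi\ge(1-\beta)(1-\gamma)(1-\alpha)-y_1 .$$
Given that $d_2$ claims 3, its block reaches spot 4 only if $d_1$ is in the first class and $d_4$ is not. Thus
$$\pi\le\alpha(1-\alpha)+y_2 .$$
Since $(1-\beta)(1-\gamma)=\alpha+\beta\gamma$, we obtain $y_1+y_2\ge(1-\alpha)\beta\gamma$. The expected number of items of this set outside their blocks is therefore at least
$$\alpha y_1+\beta y_2\ge\alpha(1-\alpha)\beta\gamma\ge\tfrac23\alpha\beta\gamma\ge\tfrac2{81}\theta .$$
Sum over the sets and apply Lemma 1. ∎

## Appendix C. Properties of the Smoothing Matrices

For a doubly stochastic $P$, put $\operatorname{cost}(P)=\sum_{j,s}P(j,s)(s-j)^2$. Since the columns of $Q$ sum to one, a consistent design with kernel $\Pi$ has inaccuracy $\operatorname{cost}(\Pi)$.

Call a positive function $w$ *slow* if
$$w(s')\le2(3/2)^{|s-s'|}w(s)\quad\text{for all }s,s'.$$
A slow function on an interval stays slow when extended to $\mathbb Z$ by its end values.

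**Lemma 2.** *The matrix $B$ is positive and doubly stochastic, and the following hold.*

*(a) Adjacent entries in a column of $B$ have ratio at most $4/3$, and $B(i,s)\ge\frac1{25}(3/4)^{|i-s|}$.*

*(b) Let $h$ be non-increasing and nonconstant, and put $w(s)=(Bh)(s)-(Bh)(s+1)$ for $1\le s<n$. Then $w$ is positive and slow, its adjacent values have ratio at most $25/12$, and $h(s)-h(s+1)\le25w(s)$.*

*(c) For doubly stochastic $P$, we have $\operatorname{cost}(PB)\le\operatorname{cost}(P)+24(n-1)$ and $\operatorname{cost}(AP)\le\operatorname{cost}(P)+\frac23(n-1)$.*

*Proof.* We have $I+12L=25I-12(2I-L)$, and $2I-L$ is nonnegative, symmetric and irreducible with row sums 2. The Neumann series gives the first assertion.

(a) Let $\varphi=B(\cdot,s)$ and set $\varphi(0)=\varphi(1)$. From $(I+12L)\varphi\ge0$ we get
$$\varphi(i+1)\le\tfrac{25}{12}\varphi(i)-\varphi(i-1).$$
Since $\frac{25}{12}=\frac43+\frac34$, induction gives $\varphi(i+1)\le\frac43\varphi(i)$. The other direction is symmetric. The equation at $i=s$ gives $25\varphi(s)\ge1$.

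(b) Temporarily set $w(0)=w(n)=0$. Taking differences in $(I+12L)Bh=h$ gives
$$25w(s)-12w(s-1)-12w(s+1)=h(s)-h(s+1)\ge0 .$$
A negative minimum of $w$ would contradict this. A zero in $\{1,\dots,n-1\}$ would force $w\equiv0$, which is impossible for nonconstant $h$. So $w>0$ there, and the last two assertions follow.

The ratios $r_s=w(s+1)/w(s)$ satisfy $r_1\le25/12$ and $r_s\le25/12-1/r_{s-1}$. Hence $r_2\le5/3$ and $r_s\le3/2$ for $s\ge3$. A product of $m$ consecutive ratios is thus at most $2(3/2)^m$. The other direction is symmetric.

(c) Let $\ell=(1,\dots,n)^\top$. Then $\operatorname{cost}(P)=2\ell^\top(I-P)\ell$ and $L\ell=(-1,0,\dots,0,1)^\top$. For any doubly stochastic $P'$, both $\ell^\top P'L\ell$ and $\ell^\top LP'\ell$ are differences of two averages of $1,\dots,n$, so they are at most $n-1$. Now use $P-PB=12PBL$ and $P-AP=\frac13LP$. ∎

## Appendix D. Proof of Theorem 3

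The perturbed claims are independent, and their matrix $q=QA$ is doubly stochastic.

### D.1 Validity

Rows of $X$ sum to one. Columns do too, because the transfers between $d$ and $e$ cancel. It remains to show that $X_d\varphi\ge0$ for each column $\varphi$ of $B$.

Fix $j$, write $m=|\mathcal C_j|$, and suppress $j$ in the notation. Transfers occur only when $m\in\{2,3\}$. Given $d,e\in\mathcal C_j$, the expected number of other claimants is at most one, so $\omega_{de}\ge1$. The transfer coefficients in one row therefore sum to at most $(m-1)(4-m)=2$.

Let $t$ be uniform on $[0,1]$. Given $t$ and $Y$, let the $Z_f$ be independent Bernoulli variables with means $(1-q_f)Y_f+q_ft$. Uniform tie-breaking can be done with independent uniform keys. By (1), $\mu_d$ is therefore the law of $1+\sum_{f\ne d}Z_f$ given $Y$.

Put
$$M=\sum_{f\ne d,e}Z_f,\qquad y=\sum_{f\ne d,e}Y_f,\qquad \psi(i)=\varphi(i)+\varphi(i+1).$$
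By Lemma 2(a), $|\varphi(i+1)-\varphi(i)|\le\psi(i)/7$, and adjacent values of $\psi$ have ratio at most $4/3$. Also $\mathbb P(Z_f\ne Y_f\mid t,Y)\le q_f$. Hence, with $Y$ fixed,
$$|(\mu_e-\mu_d)\varphi|\le\tfrac17\mathbb E\psi(M+1)\le\tfrac17\psi(y+1)\prod_f\big(1+\tfrac{q_f}3\big)\le\tfrac15\psi(y+1),$$
where we used $\exp(1/3)<7/5$.

We have $N_{j-1}\le y\le N_{j-1}+m-2$, so $y+1$ and $y+2$ lie in $I_j$. Let $\Phi=\sum_{s\in I_j}\varphi(s)$. If $m=2$, then
$$X_d\varphi\ge\big(\tfrac12-\tfrac25\big)\Phi>0 .$$
If $m=3$, each term of $\Phi$ is at least $\Phi/(1+\frac43+\frac{16}9)=\frac9{37}\Phi$. So $\psi(y+1)\le\frac{28}{37}\Phi$, and
$$X_d\varphi\ge\big(\tfrac13-\tfrac25\cdot\tfrac{28}{37}\big)\Phi>0 .$$

The entries of $\mu_d$ are integrals of polynomials in $t$ of degree less than $n$. These polynomials and the numbers $\omega_{de}$ are computed by convolving Bernoulli laws. With Birkhoff's decomposition, this gives the polynomial bound on the number of operations.

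### D.2 Consistency

By (1) and the definition of $\omega_{de}$,
$$\mathbb E[X_d\mid d\in\mathcal C_j,Y^j]=\mu_d+\sum_{e\ne d}q_e(\mu_e-\mu_d)=\sum_eq_e\mu_e .$$
Averaging over $Y^j$ gives the row $P(j,\cdot)$, where $P(j,s)=\mathbb P(s\in I_j)$. Steps 2–4 depend on the assignments only through the perturbed claims. The design is therefore consistent, with kernel $\Pi=APB$.

### D.3 Monotonicity

Let $h$ be non-increasing and nonconstant. Put $F=Bh$ and take $w$ from Lemma 2(b). For $1\le j<n$,
$$3\big[(\Pi h)(j)-(\Pi h)(j+1)\big]=(PF)(\max(j-1,1))-(PF)(\min(j+2,n)).$$
It suffices to prove $(PF)(i)\ge(PF)(i')$ for $i<i'$ in three cases: $i=1$, $i'=n$, and $i'=i+3$.

Subtract an independent uniform $[0,1]$ variable from each $S_d$ to obtain a score $\tau_d$, with distribution function $G_d$. Then $\sum_dG_d(t)=t$ on $[0,n]$. Let $N^{d}(t)$ count the scores at most $t$ with item $d$ omitted, and let $N^{de}(t)$ omit both $d$ and $e$. Then
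$$(PF)(i)=\int_{i-1}^i\sum_dq(d,i)F_d(t)\,dt,\qquad F_d(t)=\mathbb EF(1+N^d(t)). \tag{3}$$
This representation holds for any function $F$.

*The end cases.* Fix an item $e$ and an integer $s\ge0$, and write $M=N^e(1)$. Then
$$\mathbb E(M-s)_+\le\mathbb E\big[M\mathbf 1\{M>s\}\big]=\sum_{f\ne e}q(f,1)\,\mathbb P(N^{ef}(1)\ge s)\le(1-q(e,1))\,\mathbb P(M\ge s).$$
Consequently, for $t\ge1$,
$$\sum_{s'>s}P(1,s')=\mathbb E(N_1-s)_+=q(e,1)\mathbb P(M\ge s)+\mathbb E(M-s)_+\le\mathbb P(1+N^e(t)>s).$$
By (3), the first row of $P$ is stochastically at most every other row. Since $F$ is decreasing, this settles $i=1$. Reflection settles $i'=n$.

*The interior case.* By (3), it suffices to show $F_d(t)\ge F_e(t+3)$ for all $d,e$ and $0\le t\le n-3$. This is clear if $d=e$. Otherwise put $\Gamma_{de}(v)=\mathbb Ew(1+N^{de}(v))$. Independence gives
$$F_d'=-\sum_{f\ne d}G_f'\,\Gamma_{df}\quad\text{a.e.},\qquad F_d-F_e=(G_d-G_e)\Gamma_{de}.$$
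The counts $N^{df}$ and $N^{de}$ differ by at most one. So $\Gamma_{df}\ge\frac{12}{25}\Gamma_{de}$, and likewise $\Gamma_{ef}\ge\frac{12}{25}\Gamma_{de}$.

Let $\Gamma_{de}$ attain its minimum $\Gamma$ on $[t,t+3]$ at $v$. Then
$$\begin{aligned}F_d(t)-F_d(v)&\ge\Gamma\big(\tfrac{12}{25}(v-t)-G_d(v)\big),\\ F_d(v)-F_e(v)&=\Gamma\big(G_d(v)-G_e(v)\big),\\ F_e(v)-F_e(t+3)&\ge\Gamma\big(\tfrac{12}{25}(t+3-v)-1+G_e(v)\big).\end{aligned}$$
The right sides sum to $\frac{11}{25}\Gamma\ge0$.

### D.4 Excess

Let $v_j=\operatorname{Var}\#\{d:T_d\le j\}$, and let $\tilde v_j$ be the same variance for the perturbed claims. Lemma 1 gives $\operatorname{cost}(P)=\sum_j\tilde v_j$.

For $1\le j<n$, the probability $\mathbb P(S_d\le j)$ is the mean of the three numbers $\mathbb P(T_d\le i)$, $i=j-1,j,j+1$. The variance of these three numbers is at most $\frac29(Q(d,j)+Q(d,j+1))$. The function $y(1-y)$ evaluated at their mean exceeds its average over them by exactly that variance. Summing over $d$ gives
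$$\tilde v_j\le\tfrac13(v_{j-1}+v_j+v_{j+1})+\tfrac49 .$$
By Lemma 2(c),
$$\operatorname{cost}(APB)\le\sum_jv_j+\big(\tfrac49+24+\tfrac23\big)(n-1)\le\sum_jv_j+26(n-1).\qquad∎$$

## Appendix E. Proof of Theorem 4

Here $c,C>0$ denote absolute constants that may change from line to line. Neither they nor the constants in $O(\cdot)$ depend on $C_1$. We take $\delta_0\le1/10$ small enough that $\eta\le1$.

### E.1 Preliminary Estimates

Guests other than $J_1(j)$ have total mass at most $\delta$. Hence
$$\sum_{\text{guests }d}q_d\delta_d=\sum_{\text{guests }d\ne f}q_dq_f\le2\rho\delta\le2\zeta. \tag{4}$$
Also $z_d\ge1-\delta_d\ge0.45$.

For type $+$, we have $\frac12(\rho_++q_d)\le\rho-\frac12\delta_d\le1-\delta_d$, so $0\le b_d\le1$. For type $-$,
$$\rho_-(1-\rho_-)-\tfrac12(\rho_--q_d)\le\tfrac1{16}+\tfrac12q_d\le(1-\rho+q_d)(1-\rho)\le z_d(1-\rho),$$
so $\rho\le b_d\le1$. Step 1 is thus well defined. The host is absent with probability $\rho$, so averaged over its presence, a lone guest takes the later spot with probability $b_d$.

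The mass of a guest's own type lies between $q_d$ and $\rho=q_d+\delta_d$. So $b_d=\rho+O(\delta_d)$ for type $+$, and $1-b_d=\rho_-(1-\rho)+O(\delta_d)$ for type $-$. A lone guest therefore has the following conditional probabilities:
$$\begin{array}{l|cc}&\text{type }+&\text{type }-\\\hline \text{a request, given that the host is absent}&O(\delta_d/\rho)&0\\ V(d)\ne a\text{, given that the host is present}&O(\delta_d)&\rho_-+O(\delta_d)\end{array}\tag{5}$$
We implement this choice with an independent uniform variable $\xi_j$, letting the event in (5) occur when $\xi_j$ falls below its probability.

In either orientation, a request at $j$ requires that $x_j$ be absent and that one of the following occur.

- **(R1)** Two guests $f,f'$ are present. By (4), these events have total probability $O(\zeta)$.
- **(R2)** A guest $f$ is present, $\xi_j\le C\delta_f/\rho$, and $Y^j_f\ne Y^j_{x_j}$. By (4), the first two conditions have total probability $O(\delta)$, summed over $f$.

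Let $w$ be slow on $\mathbb Z$ and write $W_j=\mathbb Ew(a_j)$. Both $N_{j-1}$ and $N_j$ are within $|\mathcal C_j|+1$ of $a_j$. By (1), $a_j$ is independent of $\mathcal C_j$. Moreover, $\mathbb E|\mathcal C_j|=1$ and $\mathbb E\,t^{|\mathcal C_j|}\le\exp(t-1)$ for $t\ge1$. Using Jensen's inequality for the lower bound, we get
$$cW_j\le\mathbb Ew(N_i)\le CW_j\qquad(i=j-1,\,j). \tag{6}$$

If an event $E$ is determined by the auxiliary coins and the claims of $m$ specified items, then
$$\mathbb E[\mathbf 1_Ew(N_i)]\le2(3/2)^m\,\mathbb P(E)\,\mathbb Ew(N_i). \tag{7}$$
Indeed, resampling those $m$ claims gives a copy of $N_i$ that is independent of $E$ and differs from $N_i$ by at most $m$.

### E.2 The Ranking $\sigma'$ Is Nearly Consistent

In the next two lemmas, $w$ is slow and $F$ is a function on the spots with $|F(s+1)-F(s)|\le w(s)$.

**Lemma 3.** *For each $j$ there is a number $\Lambda_j$ such that every item $d$ with $Q(d,j)>0$ satisfies*
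$$\mathbb E[F(V(d))\mid T_d=j]=\Lambda_j+O(\zeta W_j).$$

*Proof.* Condition on $Y^j$ and on $T_d=j$. By symmetry, assume $Y^j_x=1$.

We always have $|V(d)-a|\le|\mathcal C_j|$, so $|F(V(d))-F(a)|\le C\,3^{|\mathcal C_j|}w(a)$. By (1), (4) and a union bound over pairs, the event that at least two guests other than $d$ are present contributes $O(\zeta w(a))$ to the expectation of this difference.

Outside that event, $V(d)\in\{a-1,a,a+1\}$. The probability that $f$ is the only present guest other than $d$ lies between $q_f(1-\delta_f)$ and $q_f$. By (4), we may replace it by $q_f$ at a total error of $O(\zeta)$. Up to $O(\zeta)$, Step 1 and (5) give the following probabilities.

| Item $d$ | $V(d)=a+1$ | $V(d)=a-1$ |
|---|---|---|
| Type $+$ | $z_db_d+\frac12(\rho_+-q_d)$ | $\rho_-(1-\rho_-)$ |
| Type $-$ | $\rho_+$ | $z_d(1-b_d)+\frac12(\rho_--q_d)$ |
| Host | $\sum_{f\text{ of type }+}q_f(1-O(\delta_f))$ | $\sum_{f\text{ of type }-}q_f(1-\rho_-+O(\delta_f))$ |

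Every entry for $a+1$ is $\rho_++O(\zeta)$, and every entry for $a-1$ is $\rho_-(1-\rho_-)+O(\zeta)$. For the host, this follows from (4). For type $-$, the expression inside the positive part in $b_d$ is at least $\rho_-(\frac12-\rho_-)\ge-\zeta/2$, so the truncation costs only $O(\zeta)$.

Thus the conditional expectation of $F(V(d))$ is within $O(\zeta w(a))$ of a quantity that depends on $Y^j$ but not on $d$. Average over $Y^j$, using (1). ∎

**Lemma 4.** *If $Q(d,i)>0$, then $\mathbb E\big[\,|F(\sigma'(d))-F(V(d))|\;\big|\;T_d=i\big]\le C\zeta W_i$.*

*Proof.* If $\sigma'(d)\ne V(d)$, there is a request at some $j\ne i$ such that one of the following holds:

- (a) the request at $j$ is granted and $d$ is its stand-in;
- (b) spot $i$ also makes a request, and the two frames meet.

We treat $j>i$. The case $j<i$ is its mirror image, with $N_{i-1}$ in place of $N_i$. In both (a) and (b), the positions $V(d)$ and $\sigma'(d)$ are within 3 of $N_i$, so the error is at most $Cw(N_i)$.

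We first cover (a) and (b), for fixed $j$, by events of total conditional probability $O(\zeta)$. Each event will be determined by coins and by the claims of at most three items, including $d$.

1. If the request at $j$ is of kind (R1), the events in (R1) suffice.
2. If it is of kind (R2) and $x_j\ne d$, the absence of $x_j$ is an independent event of probability at most $\varepsilon$. The total is $O(\delta)\,\varepsilon$.
3. If it is of kind (R2) and $x_j=d$, then $Y_d^j=1$, so the guest $f$ has $Y_f^j=0$. Suppose first that $R_0(f)<j$. Then the side coin of $f$ at $j$ is $0$ with probability at most $\varepsilon/(1-\varepsilon)$, and the total is again $O(\delta\varepsilon)$.
4. In the remaining case, $x_j=d$ and $R_0(f)>j$, so $x_i\notin\{d,f\}$. At least one of the following must occur:
   - the host $x_i$ is absent;
   - a guest of $i$ other than $d$ and $f$ claims $i$;
   - the side coin of $d$ at $i$ is $1$;
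   - $\xi_i\le C\varepsilon$.

   Otherwise $\mathcal C_i=\{x_i,d\}$, spot $i$ makes no request, and $I_i=\{a_i,a_i+1\}$. By (5), $d$ then occupies $a_i$, ahead of $x_i$, which rules out (a) and (b). Each alternative has total probability $O(\varepsilon)$; for the third, use $R_0(d)=j>i$. Each is independent of $T_d$, $T_f$ and $\xi_j$, so the total is $O(\delta\varepsilon)$.

Next, in both (a) and (b), at most one item claims a spot strictly between $i$ and $j$. So all but at most one of the hosts $x_{i+1},\dots,x_{j-1}$ are absent from their own spots. Take a union over the possible exception and discard the items already specified. At least $(j-i-5)_+$ hosts remain. Adding the absence of one of them to a covering event multiplies the bound (7) by at most $\frac32\varepsilon\le0.825$. By (6), the conditional expected error is at most
$$C\zeta W_i\sum_{m\ge1}m\,(0.825)^{(m-5)_+}\le C\zeta W_i.\qquad∎$$

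The row $P(j,\cdot)$ is an average of the laws $\nu_{dj}$. Also $V(x_j)=\sigma(x_j)$ when the host is present. Lemmas 3 and 4 therefore give
$$|(PF)(j)-\nu_{dj}F|\le C\zeta W_j,\qquad \big|(PF)(j)-\mathbb E[F(\sigma(x_j))\mid T_{x_j}=j]\big|\le C\zeta W_j. \tag{8}$$

### E.3 Validity and Exact Consistency

Apply (8) with $F=\mathbf 1\{\,\cdot\le s\}$ and $w(t)=(2/3)^{|t-s|}$. Since $(1-\rho)z_d\ge0.45^2$, the right side of (2) is at most $C\zeta(2/3)^{|a_j-s|}$ in absolute value. It vanishes at $s=n$. Hence
$$\sum_s\Delta(s)=0,\qquad|\Delta(s)|\le C\zeta(2/3)^{|a_j-s|}.$$
In particular, all rows and columns of $X$ sum to one.

Each row receives at most one transfer. The position $i$ of its item under $\sigma'$ is then within 3 of $a_j$. By Lemma 2(a), $|\Delta(s)|\le C\zeta B(i,s)$ and
$$|(\Delta B)(s)|\le B(i,s)\sum_t|\Delta(t)|(4/3)^{|t-i|}\le C\zeta B(i,s).$$
The corresponding row of $XB_\eta$ is thus at least $(\eta-C\zeta)B(i,\cdot)$. This is nonnegative for large $C_1$, so $XB_\eta$ is doubly stochastic.

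Given that a guest $d$ claims $j$, the event $\mathcal C_j=\{x_j,d\}$ has probability $(1-\rho)z_d$ and is independent of $a_j$. By (2), the expected transfer to $d$ is $P(j,\cdot)-\nu_{dj}$. Given that the host claims $j$, its expected transfer is
$$-\frac1{1-\rho}\sum_{\text{guests }d}q_d\big(P(j,\cdot)-\nu_{dj}\big)=P(j,\cdot)-\nu_{x_jj}.$$
The design is therefore consistent, with kernel $\Pi=PB_\eta$.

### E.4 Monotonicity

Let $h$ be non-increasing and nonconstant, and take $w$ from Lemma 2(b). Put $F=B_\eta h$ and $g(s)=F(s)-F(s+1)$. Then $\eta w\le g\le25w$.

Fix $j<n$. Write $x=x_j$, $x'=x_{j+1}$, $G_d=\mathbb P(T_d\le j)$ and $W=\mathbb Ew(N_j)$. Let $M$ count the items other than $x$ and $x'$ with claims at most $j$. Put $\Gamma=\mathbb Eg(1+M)$, so that $c\eta W\le\Gamma\le CW$.

If $T_x=j$, then
$$\sigma(x)\le N_j=1+M+\mathbf 1\{T_{x'}\le j\}.$$
If $T_{x'}=j+1$, then
$$\sigma(x')\ge1+M+\mathbf 1\{T_x\le j\}.$$
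These inequalities, with (6) and (8), give
$$(\Pi h)(j)-(\Pi h)(j+1)\ge(G_x-G_{x'})\Gamma+\mathbb E\big[g(\sigma(x))\mathbf 1\{\sigma(x)<N_j\}\mid T_x=j\big]-C\zeta W. \tag{9}$$
Note that $G_x\ge1-\varepsilon$ and $G_{x'}\le\varepsilon\le0.55$.

*Case 1: $G_x\ge0.6$.* The first term on the right of (9) is at least $c\eta W$, and the second is nonnegative.

*Case 2: $G_x<0.6$.* Then $\varepsilon\ge\rho>0.4$, so $G_x-G_{x'}\ge1-2\varepsilon\ge-\delta\ge-2.5\zeta$. The first term is at least $-C\zeta W$.

Since $\rho>\delta$, the item $y=J_1(j)$ is a guest, with $\delta_y\le\delta$ and $q_y\ge0.3$. Also $\mathbb P(Y_x^j=0)\ge1-G_x>0.4$. Condition on $T_x=j$ and on a value of $Y^j$ with $Y^j_x=0$. Then $\mathcal C_j=\{x,y\}$ with probability $q_yz_y\ge0.27$.

On that event, the mirror image of (5) puts $x$ ahead of $y$ with probability at least $0.3-O(\delta)$. This is at least $1/4$ when $\delta_0$ is small. In addition, $|\sigma(x)-a_j|\le1$, and $a_j$ is independent of $Y_x^j$. The second term of (9) is therefore at least $c\eta W_j\ge c\eta W$.

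In both cases, the right side of (9) is at least $(c\eta-C\zeta)W$. This is nonnegative for large $C_1$.

### E.5 Excess

A granted request at $j$ moves its stand-in past at most two guests. If the stand-in's claim is at distance $k$ from $j$, this raises the squared displacement by at most $4k$.

If that distance exceeds $m$, then the $m$ spots next to $j$ on one side are unclaimed, so their hosts are absent. At most two of these hosts are guests named in (R1) or (R2). Using also the absence of $x_j$, a request at $j$ with distance exceeding $m$ has probability at most $C\zeta\varepsilon^{(m-2)_+}$. Summing over $m\ge0$ and over $j$ shows that $\sigma'$ has excess at most $C\zeta n$.

The matrix $P$ is doubly stochastic, and $\operatorname{cost}(P)$ is the inaccuracy of $\sigma'$. By Lemma 2(c) and linearity,
$$\operatorname{cost}(PB_\eta)\le\operatorname{cost}(P)+24\eta(n-1).$$
Fix $C_1$ large enough for Sections E.3 and E.4, and then fix $\delta_0$ small enough. Since $n\le2(n-1)$, the excess is at most $C_2\zeta(n-1)$. ∎
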